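# Classifying Model-based, Policy-based, and Value-based Reinforcement Learning by Integrality Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng and Zhong proposed that in reinforcement learning (RL) the model is the easiest object to represent, the policy is harder, and the value is hardest. They gave examples and asked for a way to classify Markov decision processes (MDPs) by this ordering. We give a classification for all MDPs in which an agent edits a string and is paid an average of local rewards drawn from a fixed finite set $\Gamma$. For every $\Gamma$, we determine the fraction of the optimal return that each paradigm can guarantee with networks of constant depth and polynomial size. It is $1$ for model-based RL, the integrality ratio of the basic semidefinite program (SDP) for policy-based RL, and the integrality ratio of the basic linear program (LP) for value-based RL. For Max-Cut these numbers are $1$, $0.878\ldots$ and $1/2$.

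The constructions are unconditional. The limit on policies assumes hardness of Unique Games, and the limit on values assumes the one-versus-two cycles conjecture. The main step is an unconditional reduction: any value estimator that beats the LP can be used to compose logarithmically many permutations in constant depth. We also show that closing the gap between values and policies takes $\Theta(\log\log n)$ rounds of massively parallel computation.

## 1 Introduction

An RL algorithm may use its network to represent the environment, a policy, or a value function. Feng and Zhong (2023) compared these choices through circuit complexity. In their 3-SAT MDP, the model has constant depth while the optimal policy and value are $\mathsf{NP}$-complete. In their circuit value MDP, the model and optimal policy have constant depth while the optimal value is $\mathsf P$-complete.

These examples suggest a hierarchy, but the two gaps occur in different, specially built MDPs and are stated for exact optimality. The hierarchy also fails for some MDPs. Their Appendix B.2 therefore asks for a method that sorts MDPs into groups and ranks the paradigms within each group. We study a quantitative form of this problem:

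> *Given the rules of a task, how much of the optimal return can each paradigm secure with a shallow network?*

### 1.1 Our Contributions

We consider MDPs whose state is a list of local reward terms together with an assignment to their variables. An action changes one variable. This is the usual setting of learned local search (Barrett et al., 2020; Tönshoff et al., 2023). We answer the question for every finite domain and every finite set $\Gamma$ of rational rewards.

| Rewards | Model-based | Policy-based | Value-based |
|---|---|---|---|
| **Any $\Gamma$** | $1$ | $\alpha_{\rm SDP}(\Gamma)$ | $\alpha_{\rm LP}(\Gamma)$ |
| Supermodular | $1$ | $1$ | $1$ |
| Max-3LIN (mod 2) | $1$ | $1/2$ | $1/2$ |
| Max-Cut | $1$ | $0.878\ldots$ | $1/2$ |
| Max-3SAT (at most 3 literals) | $1$ | $7/8$ | $3/4$ |

*Table 1: Best guaranteed fraction of the optimal return, under the assumptions of Section 2.3. The examples use known integrality ratios (Goemans and Williamson, 1994, 1995; Feige and Schechtman, 2002; Zwick, 2002; Thapper and Živný, 2016).*

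- **Values stop at the LP.** No shallow network approximates the optimal value better than $\alpha_{\rm LP}$. None can accurately evaluate any policy whose guarantee exceeds $\alpha_{\rm LP}$. This is our main technical result (Theorems 4.1 and 4.2).
- **Policies reach the SDP.** Shallow Markov policies approach $\alpha_{\rm SDP}$ (Theorem 3.2). The proposed ordering therefore holds for every $\Gamma$, and the tasks fall into exactly three groups (Corollary 4.3).
- **The cost of closing the gap.** Beating the LP is impossible with $o(\log\log n)$ layers. In the massively parallel model, $O(\log\log n)$ rounds already approach the SDP ratio (Theorem 5.1).

### 1.2 Related Works

**Representation Complexity in RL.** Dong et al. (2020) separate models from values and policies by counting linear pieces. Zhu et al. (2023) separate models from values using $\mathsf{AC}^0$. Liberatore (2004) gives conditional size bounds for policies of succinct MDPs, and Ghugare et al. (2026) give a time hierarchy for policies. These works construct hard MDPs and do not determine thresholds for a class of tasks.

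**Thresholds for Constraint Satisfaction.** Raghavendra (2008) showed that the basic SDP is optimal in polynomial time under the Unique Games Conjecture. Our limit on policies follows directly from his theorem. Yoshida (2011) showed that the basic LP is the threshold for constant-query algorithms, and Fei et al. (2025) proved an analogue for multi-pass streaming. Our two kinds of hard instance follow Yoshida's. Those lower bounds rely on limited access or memory, so they do not apply to a network that reads the whole instance. Our algorithms adapt the degree reduction of Trevisan (2001) and the rounding of Raghavendra and Steurer (2009) and Yoshida (2011).

**Parallel Computation.** Ghaffari et al. (2019) use the cycle conjecture to turn locality bounds into parallel lower bounds for *component-stable* algorithms. Czumaj et al. (2021) show that stability is a real restriction. We borrow from Ghaffari et al. the idea of placing a path problem in the layers of a neighborhood. We need no stability assumption, because we combine this idea with a hybrid argument over graph lifts, randomization in the style of Kilian (1988), and a commutator as in Barrington (1989).

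### 1.3 Notations

We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\langle A,X\rangle=\operatorname{tr}(A^\top X)$. Permutations are given as tables and composed from right to left.

## 2 Preliminaries

### 2.1 Markov Decision Process

We study families of finite-horizon MDPs indexed by $n$. States and actions are binary strings of polynomial length, and the horizon $H$ is polynomial in $n$. The functions $V_h^\pi,V_h^*,Q_h^*$ have their usual meanings. A family of policies has **ratio** $\alpha$ if $V_1^\pi(s)\ge\alpha V_1^*(s)$ at every initial state $s$, for all large $n$. A function $\widehat Q$ is an **$\alpha$-approximation** of $Q_1^*$ if $\alpha Q_1^*\le\widehat Q\le Q_1^*$.

### 2.2 Function Approximation in the Three Paradigms

A function is **shallow** if it has nonuniform threshold circuits of constant depth and polynomial size. Rational outputs are given as pairs of integers. On binary inputs, this class, $\mathsf{TC}^0$, coincides with log-precision ReLU multi-layer perceptrons (MLPs) of constant depth and polynomial width (Merrill and Sabharwal, 2023; Feng and Zhong, 2023). Counting, comparison, arithmetic and table lookup are shallow.

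In the following definitions, any polynomial horizon may be chosen.

- $\alpha_{\rm model}$ is the supremum of the ratios obtained by exact planning in a shallow model. As in Feng and Zhong, planning is free.
- $\alpha_{\rm policy}$ is the supremum of the ratios of shallow policies $(h,s)\mapsto a$.
- $\alpha_{\rm value}$ is the supremum of those $\alpha$ such that, for every $\varepsilon>0$, some policy $\pi$ of ratio $\alpha$ has a shallow **$\varepsilon$-critic**. This is a function $\widehat V$ with $|\widehat V-V_1^\pi|\le\varepsilon$ on initial states. The policy itself may be arbitrarily complex.

The last definition covers accurate actor-critic pairs. It also covers $Q$-networks whose total Bellman residual along their greedy trajectories is small, since the residuals telescope. Some accuracy requirement is needed: a network that only ranks actions is a policy.

### 2.3 Computational Complexity

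A *massively parallel computation* (MPC) protocol uses $\operatorname{poly}(n)$ machines with $O(n^\delta)$ words each, for a constant $0<\delta<1$. In each round, a machine computes an arbitrary function of its memory and exchanges $O(n^\delta)$ words. One layer of a polynomial-size threshold circuit or log-precision MLP takes $O(1)$ rounds, using broadcast and summation trees.

We use two assumptions.

**(Cyc)** For every $\delta<1$, no MPC protocol distinguishes one $n$-cycle from two $n/2$-cycles in $o(\log n)$ rounds.

**(UG)** For every $\varepsilon>0$, there is an alphabet size for which polynomial-size circuits cannot distinguish unique games of value at least $1-\varepsilon$ from those of value at most $\varepsilon$.

The first is the one-versus-two cycles conjecture with polynomially many machines, as used by Sanford et al. (2024). The second follows from the Unique Games Conjecture and $\mathsf{NP}\not\subset\mathsf{P/poly}$.

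## 3 The Gap between Model-based RL and Policy-based RL

### 3.1 $\Gamma$-MDP

Fix $D=\{0,\dots,q-1\}$ and integers $q,k\ge2$. Let $\Gamma$ be a finite nonempty set of nonzero functions $D^r\to[0,1]\cap\mathbb Q$ with $1\le r\le k$. We close $\Gamma$ under identification of arguments and discard zero functions, so that a term never needs to repeat a variable.

An **instance** $I$ is a nonempty list of terms $(f_j,S_j)_{j\in[m]}$, where $f_j\in\Gamma$ and $S_j$ is a tuple of distinct variables. Put
$$\operatorname{val}_I(x)=\frac1m\sum_j f_j(x_{S_j}),\qquad \operatorname{opt}(I)=\max_x\operatorname{val}_I(x).$$
A random assignment shows that $\operatorname{opt}(I)$ is bounded below by a positive constant depending on $\Gamma$.

**Definition 3.1 ($\Gamma$-MDP).** A state is a pair $(I,x)$, where $I$ has variable set $[n]$ and at most $n^k$ terms, and $x\in D^n$. The action $(v,a)\in[n]\times D$ sets $x_v=a$. The horizon satisfies $H\ge n+2$. The reward is $\operatorname{val}_I(x)$ at step $H$ and zero earlier. The initial states are $(I,0^n)$.

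Any assignment can be written in $n$ steps, so $V_1^*=Q_1^*=\operatorname{opt}(I)$.

### 3.2 The Threshold for Policies

For $x\in D^S$, let $e(x)\in\{0,1\}^{S\times D}$ be its one-hot encoding. For a distribution $\mu$ on $D^S$, define
$$M_1(\mu)=\mathbb E_\mu\, e(x),\qquad M_2(\mu)=\mathbb E_\mu\, e(x)e(x)^\top.$$
Let $\mathcal K_1$ be the set of vectors with entries in $[0,1]$. Let $\mathcal K_2$ be the set of positive semidefinite (PSD) matrices with diagonal at most $1$. Both are indexed by $[n]\times D$, and $X[S]$ denotes restriction to $S\times D$. Set
$$R_\ell(I)=\max\Big\{\frac1m\sum_j\mathbb E_{\mu_j}f_j\ :\ X\in\mathcal K_\ell,\ \ X[S_j]=M_\ell(\mu_j)\text{ for all }j\Big\}.$$

Then $R_1$ is the basic LP and $R_2$ is the basic SDP. The extra unit vector in the usual SDP is redundant: within a connected component, the vectors of each variable already sum to one common unit vector.

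Write $\alpha_\ell=\inf_I\operatorname{opt}(I)/R_\ell(I)$, with $\alpha_{\rm LP}=\alpha_1$ and $\alpha_{\rm SDP}=\alpha_2$. Taking diagonals shows that $R_2\le R_1$, so $\alpha_{\rm LP}\le\alpha_{\rm SDP}\le1$.

**Theorem 3.2 (Models and policies).** For every $\Gamma$, we have $\alpha_{\rm model}=1$ and $\alpha_{\rm policy}\ge\alpha_{\rm SDP}$. Under (UG), $\alpha_{\rm policy}=\alpha_{\rm SDP}$.

*Proof.* See Appendix A.

**Remark 3.3.** The MDP provides no scratch space. The policy stores its computation in the $O(\log^2n)$ variables that affect the reward least. This resembles chain-of-thought simulation (Merrill and Sabharwal, 2024), except that memory here costs reward.

## 4 The Gap between Policy-based RL and Value-based RL

A policy acts many times, whereas a critic must predict the outcome in one pass. The next theorem shows what such a prediction must be able to compute. It uses no complexity assumption.

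**Theorem 4.1 (Beating the LP composes permutations).** Fix an instance $I_0$ and constants $\varepsilon>0$ and $0<\gamma\le1$. Suppose that, for all large $n$, a Boolean function $C_n$ on $n$-variable instances satisfies
$$\operatorname{opt}(I)\ge R_1(I_0)-\varepsilon\ \Rightarrow\ C_n(I)=1,\qquad \operatorname{opt}(I)\le\operatorname{opt}(I_0)+\varepsilon\ \Rightarrow\ C_n(I)=0.$$
Then the product of $\lceil\log N\rceil$ permutations of $[N]$ is computed by a threshold circuit of constant depth and polynomial size with $C_n$-gates, where $n=\Theta(N^{1+\gamma})$.

*Proof.* See Appendix B.1.

The proof builds two covers of one instance with no short cycles. One cover has a low optimum, and the other nearly attains the LP value. We pass from one to the other by changing three wires at a time, so the estimator must notice some change with inverse-polynomial probability. That change can be spread through a tree of logarithmic depth. Noticing it then amounts to multiplying the permutations placed on the levels of the tree.

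**Theorem 4.2 (Values).** For every $\Gamma$:

1. If $\alpha<\alpha_{\rm LP}$, some shallow policy of ratio $\alpha$ has a shallow value $V_1^\pi$. This value is an $\alpha$-approximation of $Q_1^*$.
2. Assume (Cyc) and let $\alpha>\alpha_{\rm LP}$. Then $Q_1^*$ has no shallow $\alpha$-approximation. Moreover, for some $\varepsilon>0$, no policy of ratio $\alpha$ has a shallow $\varepsilon$-critic.

In particular, $\alpha_{\rm value}=\alpha_{\rm LP}$ under (Cyc).

*Proof.* See Appendix B.2.

**Corollary 4.3 (Classification).** Under (Cyc) and (UG), every $\Gamma$ belongs to exactly one of three groups, and all three occur:

1. $\alpha_{\rm model}=\alpha_{\rm policy}=\alpha_{\rm value}$, when $\alpha_{\rm LP}=1$.
2. $\alpha_{\rm model}>\alpha_{\rm policy}=\alpha_{\rm value}$, when $\alpha_{\rm LP}=\alpha_{\rm SDP}<1$.
3. $\alpha_{\rm model}>\alpha_{\rm policy}>\alpha_{\rm value}$, when $\alpha_{\rm LP}<\alpha_{\rm SDP}$.

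*Proof.* See Appendix B.3.

**Remark 4.4 (The assumptions).** Theorem 4.2 needs only that composing $\lceil\log N\rceil$ permutations is not in $\mathsf{TC}^0$. An unconditional proof for Max-Cut would separate $\mathsf{TC}^0$ from $\mathsf{P/poly}$. For Max-Cut, a recent preprint (OpenAI, 2026) reports $\mathsf{NP}$-hardness above $0.878\ldots$, which would replace (UG) by $\mathsf{NP}\not\subset\mathsf{P/poly}$ in that row of Table 1.

## 5 Consequences for Deep Reinforcement Learning

In the third group, a constant-depth actor outperforms every policy that a constant-depth critic can evaluate. We now ask how deep the critic must be.

**Theorem 5.1 (Depth of the critic).** Fix $\Gamma$ and a memory exponent $0<\delta<1$.

1. Assume (Cyc). Theorem 4.2(2) remains true for polynomial-size log-precision MLPs with $o(\log\log n)$ layers, and for MPC protocols with $o(\log\log n)$ rounds.
2. For every $\alpha<\alpha_{\rm SDP}$, an MPC protocol computes an $\alpha$-approximation of $Q_1^*$ in $O(\log\log n)$ rounds.

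*Proof.* See Appendix C.

Thus all ratios strictly between the LP and SDP thresholds have the same parallel cost, up to constant factors.

**Remark 5.2 (Transformers).** Sanford et al. (2024) give simulations in both directions between MPC rounds and Transformer layers with arbitrary token-wise maps. Both parts therefore transfer to their model when embedding dimension times the number of heads is $O(n^\delta)$, allowing polynomially many blank tokens. For MLPs we prove only the lower bound.

## 6 Conclusions

For editing tasks with local rewards, the hierarchy of Feng and Zhong holds for every reward set under (Cyc) and (UG), and two classical relaxations give the exact size of its gaps. The result concerns worst-case representation. It does not address training, and it does not classify MDPs with other dynamics. It remains open to find the policy threshold when each variable can be written only once, and to decide whether $O(\log\log n)$ MLP layers reach the SDP ratio.

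## Appendix A: Proofs for Section 3

### A.1 Computing Good Assignments

An **arithmetic stage** evaluates a given circuit of polynomial size, depth $O(\log n)$ and fan-in two. Its gates add or multiply $O(\log n)$-bit fixed-point numbers, with rounding. The wiring is part of its input.

**Proposition A.1.** For $\ell\in\{1,2\}$ and $\alpha<\alpha_\ell$, there is a map $I\mapsto x$ with $\operatorname{val}_I(x)\ge\alpha\operatorname{opt}(I)$. For $\ell=1$ it is shallow. For $\ell=2$ it is a composition of a constant number of shallow functions and arithmetic stages.

*Proof.* Fix a small rational $\delta>0$. The constants in $O(\delta)$ depend only on $\Gamma$. Other constants may also depend on $\delta$.

**Step 1: Bounding the degree.** Give each variable one copy per occurrence, so that there are at most $km$ copies. Apply Lemma D.1 with accuracy $\delta$ and a constant $B$ large enough that it fails with probability at most $\delta$.

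Given that a particular replica uses a copy, that copy has expected degree at most $B+1$. Delete all replicas that touch a copy of degree above $\Delta=k(B+1)/\delta^2$. By Markov's inequality, the expected deleted fraction is at most $\delta^2$. With probability at least $1-2\delta$, the remaining instance $I'$ therefore satisfies
$$|\operatorname{val}_{I'}(z)-\operatorname{avg}(z)|\le2\delta\quad\text{for all }z,$$
in the notation of that lemma. On this event, $\operatorname{opt}(I')\ge\operatorname{opt}(I)-2\delta$. Also, an assignment $z$ for $I'$ decodes to one for $I$ of expected value at least $\operatorname{val}_{I'}(z)-2\delta$, by choosing a random copy of each variable.

We now work with $I'$. Let it have $m'$ terms, and discard its unused variables.

**Step 2: Solving a penalized relaxation.** Over $X\in\mathcal K_\ell$ and distributions $\mu_j$, consider the concave quadratic
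$$\Phi(X,\mu)=\frac1{m'}\sum_j\Big(\mathbb E_{\mu_j}f_j-\delta^{-3}\|X[S_j]-M_\ell(\mu_j)\|^2\Big).$$
Its maximum is at least $\operatorname{opt}(I')$.

Run the Frank–Wolfe method from $X=0$ and uniform $\mu_j$. At a point $w$, find a feasible $w'$ that maximizes $\langle\nabla\Phi(w),w'\rangle$ to within $\delta$, and move to $(1-\gamma)w+\gamma w'$. By concavity, the gap $g$ to the maximum becomes at most
$$(1-\gamma)g+\gamma\delta+C\gamma^2\delta^{-3},\qquad C=9(qk)^2.$$
With $\gamma=\delta^4/C$, a constant number of steps gives $g\le3\delta$. Hence
$$\frac1{m'}\sum_j\mathbb E_{\mu_j}f_j\ge\operatorname{opt}(I')-3\delta,\qquad \frac1{m'}\sum_j\|X[S_j]-M_\ell(\mu_j)\|^2\le2\delta^3.\tag{1}$$

The linear maximization splits into separate problems. For each $\mu_j$, choose the best point mass. For $\ell=1$, set each coordinate of $X$ to $0$ or $1$ according to the sign of the gradient. These operations are shallow.

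For $\ell=2$, the gradient in $X$ is symmetric and has dimension at most $qkm'$. Each row has at most $\Delta qk$ nonzero entries and absolute sum $O(1/m')$. After rescaling, Lemma D.3 solves this problem to error $\delta$.

**Step 3: Reducing to finitely many types.** If $\ell=1$, put $\widetilde X=X$ and call $(X_{v,a})_{a\in D}$ the *type* of $v$. Since $X$ is a fixed combination of constantly many $0/1$ vectors, there are constantly many types.

If $\ell=2$, then $X=\sum_sw_sU_sU_s^\top$. This sum has constantly many terms, $\sum_sw_s\le1$, and all rows of each $U_s$ have norm at most $1$. Draw independent sign vectors $\xi_1,\dots,\xi_r$. Round each coordinate of $U_s\xi_t$ to the nearest point of $\beta\mathbb Z\cap[-1/\beta,1/\beta]$, obtaining $g_{s,t}$. Put
$$\widetilde X=\frac1r\sum_{s,t}w_s\,g_{s,t}g_{s,t}^\top.$$
Without rounding, each entry is unbiased with variance at most $3/r$. The coordinates of $U_s\xi_t$ are uniformly subgaussian, so the rounding error tends to zero in $L^4$ as $\beta\to0$. For suitable constants $r$ and $\beta$, we get $\mathbb E\|\widetilde X[S_j]-X[S_j]\|^2\le\delta^3$. The type of $v$ is $(g_{s,t}(v,a))_{s,t,a}$.

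**Step 4: Merging variables.** Give each variable a random color in $[\lceil1/\delta\rceil]$. Its *class* is its type together with its color. Call term $j$ *good* if its variables have distinct colors and $\|\widetilde X[S_j]-M_\ell(\mu_j)\|\le2\delta$. By (1) and Markov's inequality, the expected fraction of bad terms is $O(\delta)$.

Keep the good terms and merge variables of the same class. Entries of $\widetilde X$ depend only on types, so $\widetilde X$ induces a vector or PSD matrix for the merged instance. By Lemma D.2, the value of $R_\ell$ on that instance is at least the average of $\mathbb E_{\mu_j}f_j$ over good terms, minus $O(\delta)$. Its optimum is at least $\alpha_\ell$ times that value.

Try all of the constantly many assignments that are constant on classes, and decode the best one. The expected value on $I$ is at least $\alpha_\ell\operatorname{opt}(I)-O(\delta)$.

**Step 5: Fixing the randomness.** Values lie in $[0,1]$, so a run comes within $\delta$ of this bound with probability at least $\delta$. Take the best of polynomially many parallel runs. There are $2^{\operatorname{poly}(n)}$ instances, so one choice of the random tables works for all of them. Since $\operatorname{opt}(I)$ is bounded below, a small enough $\delta$ gives ratio $\alpha$. Every operation outside Lemma D.3 is shallow. ∎

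### A.2 Proof of Theorem 3.2

**Model.** The transition overwrites one symbol, and the reward is a sum of table lookups. Both are shallow, so $\alpha_{\rm model}=1$.

**Constructing the policy.** Given its description as advice, a shallow circuit can be evaluated in logarithmic space. An arithmetic stage can be evaluated depth-first in polynomial time and $O(\log^2n)$ space. A constant number of compositions, recomputing intermediate bits when needed, preserves these bounds.

The map of Proposition A.1 for $\ell=2$ is therefore computed by a polynomial-time machine with advice, whose configurations have $b=O(\log^2n)$ bits. The machine emits the pairs $(v,x_v)$ one at a time. Its next configuration and emitted pair are shallow functions of $I$ and the current configuration.

Let $W$ consist of the $2b$ variables of lowest degree, with ties broken by index. This set is a shallow function of $I$. Treat it as two $b$-bit registers.

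The policy first writes the initial configuration into one register. To simulate a machine step, it spends $b$ actions writing the next configuration into the other register. It spends one more action on the emitted pair $(v,x_v)$, if there is one and $v\notin W$. The registers then exchange roles. Whenever it has nothing to write, it rewrites a symbol with its current value. The schedule depends only on $h$, so the policy is shallow.

After polynomially many steps, the assignment agrees with the machine's output outside $W$. At most a $2bk/n=o(1)$ fraction of the terms touch $W$. Thus $\alpha_{\rm policy}\ge\alpha_{\rm SDP}$.

**Optimality.** Running a shallow policy for a polynomial horizon is a polynomial-size circuit. Any instance can be padded with unused variables to satisfy $m\le n^k$. A ratio above $\alpha_{\rm SDP}$ would therefore contradict (UG), by Lemma D.4. ∎

## Appendix B: Proofs for Section 4

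### B.1 Proof of Theorem 4.1

The *factor graph* of an instance $I$ joins each term to its variables. A **labeling** $\sigma$ assigns a permutation $\sigma_{uw}$ of $[N]$ to each directed edge, with $\sigma_{wu}=\sigma_{uw}^{-1}$.

The **lift** $I^\sigma$ has variables $(v,z)$ for $z\in[N]$. For each term $t$ and each $z\in[N]$, it has a copy of $t$ in which $v$ is replaced by $(v,\sigma_{tv}(z))$. Variables and terms are listed in a fixed order, so $\sigma\mapsto I^\sigma$ is shallow.

Given a permutation $\phi_w$ at each vertex, *relabeling* replaces $\sigma_{uw}$ by $\phi_w\sigma_{uw}\phi_u^{-1}$. Labelings related in this way are **equivalent**, and their lifts are isomorphic. A uniformly random relabeling produces a uniform member of the equivalence class.

Fix a rational optimal LP solution for $I_0$, with common denominator $Q$. By adding fixed points to the input permutations, we may assume that $N$ is a large multiple of $2Q$ and that all of them fix $N-1$ and $N$.

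**Step 1: An instance with no short cycles.** Let $I_0$ have $n_0$ variables and $m_0$ terms. Give each variable $M=\lceil N^\gamma\rceil$ copies, and draw $CM$ replicas of each term as in Lemma D.1. For a large constant $C$, the result has optimum at most $\operatorname{opt}(I_0)+\varepsilon/2$ with probability $1-o(1)$.

A cycle through $t$ terms is specified by $t$ distinct replicas and two distinct positions in each. It is present with probability at most $M^{-t}$. The expected number of such cycles is therefore at most $(k^2Cm_0)^t$. For a small constant $c>0$, the sum over $t\le c\log M$ is at most $\sqrt M$.

Fix an outcome that has the stated optimum and at most $2\sqrt M$ such cycles, and delete one term from each cycle. This removes an $o(1)$ fraction of the terms. We obtain an instance $I_1$ whose factor graph has girth $\Omega(\log N)$ and $E=O(M)$ edges, with $\operatorname{opt}(I_1)\le\operatorname{opt}(I_0)+\varepsilon$. Its lifts have $n=n_0MN$ variables and $O(n)\le n^k$ terms.

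**Step 2: Two lifts.** The identity labeling gives $N$ disjoint copies of $I_1$. Its lift has optimum at most $\operatorname{opt}(I_0)+\varepsilon$.

For the second lift, choose maps $\lambda_v:[Q]\to D$ and $\lambda_j:[Q]\to D^{S_j}$ that send the uniform distribution to the LP distributions of variable $v$ and term $j$. For $v\in S_j$ the marginals agree, so some permutation $\tau_{jv}$ of $[Q]$ satisfies
$$\lambda_v(\tau_{jv}(z))=\lambda_j(z)_v\qquad\text{for all }z\in[Q].$$
Split $[N]$ into blocks of size $Q$. On every edge of $I_1$ arising from $(j,v)$, apply $\tau_{jv}$ within each block. Call this labeling $\sigma^*$. The number of blocks is even, so all its labels are even permutations.

Assign the lifted copies of $v$ according to $\lambda_v$ in each block. The lifts of any replica of term $j$ then have average reward $\mathbb E_{\mu_j}f_j$. Hence $\operatorname{opt}(I_1^{\sigma^*})\ge R_1(I_0)-o(1)$.

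**Step 3: A change that the estimator notices.** Let $p(\sigma)$ be the probability that $C_n$ accepts the lift of a uniform labeling equivalent to $\sigma$. Then $p(\mathrm{id})=0$ and $p(\sigma^*)=1$.

Every even permutation is a product of at most $N$ three-cycles. We can thus pass from $\mathrm{id}$ to $\sigma^*$ in at most $EN$ steps, each multiplying one label by a three-cycle. Some consecutive labelings $\sigma,\sigma'$, which differ on one edge $u_0u_1$, satisfy
$$p(\sigma')-p(\sigma)\ge\frac1{EN}.\tag{2}$$
No promise is needed for these intermediate labelings, since $p$ is defined for every labeling.

**Step 4: Spreading the change through a tree.** Choose $r=\Theta(\log N)$ with $2r$ smaller than the girth. The non-backtracking paths of length at most $r$ that begin with $u_0u_1$ form a tree $T$ rooted at $u_0$. Every edge incident to a vertex of depth $1,\dots,r-1$ belongs to $T$.

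Since $T$ is a tree, some relabeling makes $\sigma$ the identity on $T$. Apply it to both $\sigma$ and $\sigma'$. They now differ only in that $\sigma'_{u_0u_1}$ is a three-cycle $\tau$.

Given permutations $\rho_1,\dots,\rho_r$, define $\sigma^\rho$ by placing $\rho_i$ on every edge of $T$ from depth $i-1$ to depth $i$, and keeping $\sigma$ elsewhere. Relabel $\sigma^\rho$ using
$$\phi_w=\rho_r\cdots\rho_{i+1}\quad\text{for }w\text{ of depth }i\in\{1,\dots,r-1\},$$
and the identity at all other vertices. An edge entering depth $i\ge2$ receives the label
$$(\rho_r\cdots\rho_{i+1})\,\rho_i\,(\rho_r\cdots\rho_i)^{-1}=\mathrm{id}.$$
The edge $u_0u_1$ receives $\rho_r\cdots\rho_1$, and edges outside $T$ are unchanged. Thus $\sigma^\rho$ is equivalent to $\sigma$ when this product is the identity, and to $\sigma'$ when it is $\tau$.

Apply $C_n$ to the lifts of polynomially many independent random relabelings of $\sigma^\rho$. Compare the accepted fraction with $(p(\sigma)+p(\sigma'))/2$. By (2) and Hoeffding's inequality, this distinguishes the two products with error below $(N!)^{-r}$. One choice of relabelings therefore works for all inputs $\rho$ with either product.

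Hard-wire this choice, together with $I_1$, $\sigma$, $T$ and the threshold. We obtain a constant-depth, polynomial-size circuit with $C_n$-gates that distinguishes $\rho_r\cdots\rho_1=\mathrm{id}$ from $\rho_r\cdots\rho_1=\tau$.

**Step 5: Computing arbitrary products.** Let $\Pi$ be a product of $t=\lfloor(r-6)/4\rfloor$ given permutations that fix $a=N-1$ and $b=N$. For $i,j\in[N-2]$, consider
$$\kappa=\big(\Pi\,(i\ a)\,\Pi^{-1}\,(j\ b)\big)^2=\big((\Pi(i)\ a)\,(j\ b)\big)^2.$$
If $\Pi(i)\ne j$, the two transpositions are disjoint and $\kappa=\mathrm{id}$. Otherwise $\kappa=((j\ a)(j\ b))^2$, a three-cycle that a fixed permutation conjugates to $\tau$.

The conjugated expression is a word of length $4t+6\le r$ in the inputs, their inverses and fixed permutations. Inverting a table is shallow. After padding the word with identities, Step 4 decides whether $\Pi(i)=j$. Doing this for all $i,j$ in parallel computes $\Pi$. Since $t=\Omega(\log N)$, a constant number of further compositions handles $\lceil\log N\rceil$ permutations. ∎

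### B.2 Proof of Theorem 4.2

**Part 1.** Let $x$ be the assignment of Proposition A.1 for $\ell=1$. The policy writes $x_h$ at each step $h\le n$ and then leaves the state unchanged. Both this policy and its value $\operatorname{val}_I(x)$ are shallow.

**Part 2.** Choose $I_0$ with $\operatorname{opt}(I_0)<\alpha R_1(I_0)$. Then choose $\varepsilon>0$ with
$$\operatorname{opt}(I_0)+2\varepsilon<\alpha(R_1(I_0)-\varepsilon)-\varepsilon.$$
Consider an $\alpha$-approximation of $Q_1^*$, or an $\varepsilon$-critic for a policy of ratio $\alpha$. Its output is at most the left side when $\operatorname{opt}(I)\le\operatorname{opt}(I_0)+\varepsilon$. It is at least the right side when $\operatorname{opt}(I)\ge R_1(I_0)-\varepsilon$. Thresholding it gives a function $C_n$ as in Theorem 4.1.

Suppose $C_n$ takes $d(n)$ MPC rounds with memory $O(n^\delta)$. Choose $\gamma$ with $(1+\gamma)\delta<1$. By Theorem 4.1, we can compose $\lceil\log N\rceil$ permutations in $O(d(n)+1)$ rounds with memory $O(N^{(1+\gamma)\delta})$.

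Given a $2$-regular graph on $N$ vertices, let $\rho$ send each directed edge $(u,v)$ to the directed edge $(v,w)$ with $w\ne u$. This permutation is a shallow function of the graph. We have $\rho^{N/2}=\mathrm{id}$ for two $N/2$-cycles, and $\rho^{N/2}\ne\mathrm{id}$ for one $N$-cycle. A product tree of arity $\lceil\log N\rceil$ computes this power in
$$O\Big((d(n)+1)\frac{\log N}{\log\log N}\Big)\tag{3}$$
rounds. A shallow $C_n$ has $d(n)=O(1)$, which contradicts (Cyc). ∎

### B.3 Proof of Corollary 4.3

By Theorems 3.2 and 4.2, it suffices to exclude $\alpha_{\rm LP}<\alpha_{\rm SDP}=1$. In that case $\operatorname{opt}=R_2$. The SDP value can be computed to inverse-polynomial accuracy in polynomial time. Since $\operatorname{opt}(I)$ is a multiple of $1/(cm)$ for a constant $c$, it can then be computed exactly. By Lemma D.5, this gives $\mathsf P=\mathsf{NP}$, contradicting (UG). Table 1 gives an example in each group. ∎

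## Appendix C: Proofs for Section 5

**Proof of Theorem 5.1.** For part 1, if $d(n)=o(\log\log n)$, then (3) is $o(\log N)$, contradicting (Cyc). An MLP with $L$ layers takes $O(L)$ rounds.

For part 2, compute the assignment of Proposition A.1 for $\ell=2$ and output its value. The shallow stages take $O(1)$ rounds.

Cut each arithmetic stage into $O(1)$ blocks of depth $\lfloor(\delta/2)\log_2n\rfloor$. Within a block, each gate unfolds into a formula of size $O(n^{\delta/2})$. Given all these formulas to depth $t$, table lookups give them to depth $2t$ in $O(1)$ rounds. After $O(\log\log n)$ rounds, one machine per gate holds its entire formula. It fetches the input values from the earlier blocks and evaluates the formula locally. ∎

## Appendix D: Auxiliary Lemmas

**Lemma D.1 (Sampling copies).** Let $I$ have $m$ terms. Give each variable that occurs a nonempty set of copies, with $K$ copies in total. Draw $B$ *replicas* of each term, each replacing every variable by an independent uniform copy. For an assignment $z$ to the copies, let $\operatorname{avg}(z)$ be the expected value on $I$ when each variable takes the value of an independent uniform copy.

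Then $\max_z\operatorname{avg}(z)=\operatorname{opt}(I)$. With probability at least $1-2q^Ke^{-2\varepsilon^2Bm}$, the value of every $z$ on the replicas is within $\varepsilon$ of $\operatorname{avg}(z)$.

*Proof.* Clearly $\operatorname{avg}(z)\le\operatorname{opt}(I)$, with equality when all copies follow an optimal assignment. For fixed $z$, the value on the replicas is an average of $Bm$ independent variables in $[0,1]$ and has mean $\operatorname{avg}(z)$. Apply Hoeffding's inequality and a union bound. ∎

The next lemma is a form of the robustness results of Raghavendra and Steurer (2009) and Yoshida (2011).

**Lemma D.2 (Repairing a solution).** Let $X$ be a vector if $\ell=1$ and a PSD matrix if $\ell=2$. If $\|X[S_j]-M_\ell(\mu_j)\|\le\delta$ for all $j$, then
$$R_\ell(I)\ge\frac1m\sum_j\mathbb E_{\mu_j}f_j-O_{q,k}(\delta).$$

*Proof.* We may assume that $\delta$ is small and every variable occurs. Let $p_v$ be the marginal of $v$ in one term containing it. Its other marginals are within $O(\delta)$ of $p_v$. Coupling one coordinate at a time, change each $\mu_j$ by $O(\delta)$ so that its marginals are exactly the $p_v$. This settles $\ell=1$.

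For $\ell=2$, let $L$ be block diagonal with blocks $\mathrm{Id}-p_v\mathbf1^\top$, so that $Le(x)=e(x)-p$. Then $X'=LXL^\top+pp^\top$ is PSD. Restricting $L$ to $S_j$, we have
$$E^j:=X'[S_j]-M_2(\mu_j)=L\big(X[S_j]-M_2(\mu_j)\big)L^\top.$$
Each $q\times q$ block $E^j_{uv}$ has entries $O(\delta)$ and zero row and column sums. The diagonal blocks do not depend on $j$. Let $F$ be the block-diagonal matrix that they form.

Let $W$ be $M_2$ of the uniform distribution on all assignments. For $\gamma=C\delta$, put
$$X''=(1-\gamma)(X'-F)+\gamma W,$$
$$\mu_j''(x)=(1-\gamma)\Big(\mu_j(x)+q^{2-|S_j|}\sum_{u<v\in S_j}E^j_{uv}(x_u,x_v)\Big)+\gamma q^{-|S_j|}.$$
The matrix $W$ dominates $1/q$ times the projection onto vectors with zero sum in every block, and $F$ is supported on that subspace. For large $C$, therefore, $X''$ is PSD and each $\mu_j''$ is nonnegative. Because of the zero sums, each correction $E^j_{uv}$ changes the $(u,v)$ marginal by exactly $E^j_{uv}$ and changes no other single or pair marginal. Hence $M_2(\mu_j'')=X''[S_j]$, and the objective has changed by $O(\delta)$. ∎

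The next lemma uses a primal-dual iteration related to matrix multiplicative weights (Arora and Kale, 2007). We give a full proof because we need logarithmic depth.

**Lemma D.3 (Sparse SDPs).** Fix $\Delta$ and a rational $0<\varepsilon<1$. Let $A$ be a symmetric $N\times N$ matrix with $N\le\operatorname{poly}(n)$ and $O(\log n)$-bit entries. Suppose each row has at most $\Delta$ nonzero entries and absolute sum at most $1$. A shallow function followed by an arithmetic stage computes a matrix $U$ with rows of norm at most $1$ such that
$$\langle A,UU^\top\rangle\ge\omega-O(\varepsilon)N,\qquad\omega=\max_{X\in\mathcal K_2}\langle A,X\rangle.$$

*Proof.* Put $J=\lceil13/\varepsilon^4\rceil$, $\Lambda=14J$, $\theta=\varepsilon^2/4$ and $\eta=\varepsilon^2/(16\Lambda^2)$. Choose $T=O(\log n)$ with $\theta(1+\eta\varepsilon)^{2T}\ge13N$.

We run $J$ phases. A phase starts with a price vector $y_0\ge0$ and with $X_0=\theta\,\mathrm{Id}$. Writing $x_t$ for the diagonal of $X_t$, it performs the following updates for $t<T$:
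$$G_t=A-\operatorname{diag}(y_t),\qquad B_t=\mathrm{Id}+\eta G_t,\qquad X_{t+1}=B_tX_tB_t,\qquad y_{t+1}=y_t+\eta x_t.$$
The first phase starts with zero prices. Each later phase starts with $\max(y_T-\varepsilon,0)$, taken coordinatewise from the preceding phase.

**Boundedness.** We show by induction that $x_t(i)\le13$ and $y_t(i)^2\le y_0(i)^2+13$. Over all phases, this gives $y_t(i)\le\sqrt{13J}\le\Lambda-1$.

The matrix $Z_t=\eta\sum_{s<t}X_s$ is PSD with diagonal $y_t-y_0$. Let $\zeta$ be its largest diagonal entry. Expanding the updates and summing gives
$$x_t(i)+y_t(i)^2-y_0(i)^2=\theta+2(AZ_t)_{ii}+\eta^2\sum_{s<t}\big((G_sX_sG_s)_{ii}+x_s(i)^2\big).\tag{4}$$
By Cauchy–Schwarz and the induction hypothesis,
$$(G_sX_sG_s)_{ii}\le\Lambda\Big(\sum_j|A_{ij}|\,x_s(j)+y_s(i)x_s(i)\Big).$$
The last term of (4) is therefore at most $2\eta\Lambda^2\zeta\le\zeta$. Also $|(AZ_t)_{ii}|\le\zeta$. At a coordinate attaining $\zeta$, the left side of (4) is at least $\zeta^2$. Thus $\zeta^2\le1+3\zeta$, so $\zeta\le4$. The left side of (4) is then at most $13$ for every $i$, which completes the induction.

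Summing (4) over $i$ at $t=T$, and using $\theta+8\eta\Lambda^2\le\varepsilon^2$, gives
$$\|y_T\|^2-\|y_0\|^2\le2\langle A,Z_T\rangle+\varepsilon^2N.\tag{5}$$

**The final prices bound the optimum.** Prices increase during a phase, so $B_0\succeq\dots\succeq B_T\succ0$. Let $w$ be a unit top eigenvector of $B_T$, with eigenvalue $b$. Apply $B_{T-1},\dots,B_0$ to $w$ in that order.

Applying a positive definite matrix to a vector does not decrease its Rayleigh quotient for that matrix. Passing to a larger matrix does not decrease the quotient either. Each application therefore has Rayleigh quotient at least $b$, and multiplies the norm by at least $b$. Hence
$$\theta b^{2T}\le\theta\|B_0\cdots B_{T-1}w\|^2=w^\top X_Tw\le13N.$$
So $b\le1+\eta\varepsilon$, which means $A\preceq\operatorname{diag}(y_T)+\varepsilon\,\mathrm{Id}$. It follows that
$$\sum_iy_T(i)\ge\omega-\varepsilon N.\tag{6}$$

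**Combining the phases.** Let $Z$ be the sum of the matrices $Z_T$ over all phases. For $y\ge0$,
$$y^2-\max(y-\varepsilon,0)^2\ge2\varepsilon y-\varepsilon^2.$$
Sum (5) over the phases, pair each final price with the next initial price, and apply (6). This gives $\langle A,Z\rangle\ge\varepsilon J(\omega-2\varepsilon N)$.

The entry $Z_{ii}$ is the total increase of price $i$, so $Z_{ii}\le\sqrt{13J}+\varepsilon J\le(1+\varepsilon)\varepsilon J$. Since $\omega\le N$, the matrix $Z/((1+\varepsilon)\varepsilon J)$ lies in $\mathcal K_2$ and has objective at least $\omega-3\varepsilon N$.

**Implementation.** We have $X_t=P_tP_t^\top$, where $P_0=(\varepsilon/2)\mathrm{Id}$ and $P_{t+1}=B_tP_t$. Concatenating the matrices $P_t$ for $t<T$ over all phases, and scaling by a constant, gives the required factor.

Each entry of $X_{t+1}$, $P_{t+1}$ and $y_{t+1}$ is a constant-size polynomial in constantly many earlier entries and entries of $A$. The whole computation thus has depth $O(JT)=O(\log n)$, and its wiring is a shallow function of $A$. All intermediate values are bounded by constants, so rounding errors grow by at most a constant factor per level. With $O(\log n)$ bits, each row of the factor has error at most $\varepsilon$ in norm. Scaling by $1-\varepsilon$ restores the norm bound. The total change in the objective is $O(\varepsilon)N$. ∎

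**Lemma D.4 (Raghavendra, 2008).** For every $\Gamma$ and $\alpha>\alpha_{\rm SDP}$, approximating $\operatorname{opt}$ within ratio $\alpha$ is Unique-Games-hard under polynomial-time reductions. (Weights can be replaced by polynomially many repeated terms, with arbitrarily small loss.)

**Lemma D.5 (Thapper and Živný, 2016).** For every finite set $\Gamma$ of rational-valued functions on a finite domain, either the basic LP equals the optimum on every instance, or computing the optimum is $\mathsf{NP}$-hard.
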